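# The Man Who Knew Too Much: When Can an Adversarial Defense Be Made Public?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the trichotomy of watermarks, adversarial defenses and transferable attacks, the attacker sees the defender's classifier but never his detector. We ask when the detector can be published, and find a threshold. Suppose that a secret detector of size about $S^\alpha$ stops attackers of size $S$. If $\alpha<1$, it can be replaced by a public, deterministic score that bounds the probability of error on a single query chosen by a white-box attacker. At $\alpha=1$ this fails completely. We construct a classification task with near-linear secret defenses on which a fixed polynomial-time attacker, who sees only verdicts, defeats every detector trained on $2^{o(\sqrt n)}$ examples. We also show that every learnable task has a public defense or a transferable attack, and that classes of bounded VC-dimension have public defenses whose inference cost does not grow with the attacker. None of the results uses a cryptographic assumption.

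## 1 Introduction

Detectors of adversarial inputs have a poor record against attackers who can inspect them [CW17]. Theory gives a more hopeful picture. Głuch, Turan, Nagarajan and Pokutta [GTNP25] model an attacker, Alice, and a defender, Bob, as circuits of bounded size. They show that every learnable task has a Watermark, an Adversarial Defense or a Transferable Attack.

Their Defense, however, keeps a secret. Bob hands over his classifier, receives one batch of queries, and returns one bit. The examples behind this bit stay private, and the protocol ends before Alice can use the verdict. The defense in the later dichotomy of Gluch, Goldwasser and Struss [GGS] also depends on a private string. A deployed detector, by contrast, reveals a verdict every time it is used.

Secrecy has a particular role in this model, because both parties learn from examples and pay for each one. A Bob who outspends Alice knows things about the task that she does not, and his detector may teach them to her. This paper asks when a Defense survives publication.

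### 1.1 Our Contributions

Up to factors polynomial in the batch length and the accuracy, our answer is the following.

> *A Defense that is cheaper than the attackers it stops can always be published. A Defense that is more expensive may be destroyed by its own verdicts.*

**Public Defenses.** We turn a cheap secret Defense into a deterministic score $\phi(x)\in[0,1]$ with no hidden state. Even when Alice reads the score's description and sends a single query, the score bounds the probability that the classifier errs. On natural inputs the score is small.

**A Task That Needs Secrets.** We construct a task with secret Defenses of size $S\cdot\mathrm{poly}(n)$ against size $S$, for every $S$. After $\mathrm{poly}(n)$ verdicts, however, no detector trained on $2^{o(\sqrt n)}$ examples does noticeably better than flagging at random. A variant of the attack applies to defenders that remember all past queries.

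**A Stronger Alternative to Transferable Attacks.** For every learnable task there is a number $v$ with two properties. An undetectable attack raises the error to about $v$, and a public score has mean about $v$ on natural inputs. Hence every such task has a Public Defense or a Transferable Attack, at the quadratic resource gap of [GTNP25, GGS] up to the factors above.

**Resource Allocation Implications.** In [GTNP25] it is suggested that a defender spend $T^2$ against an attacker with budget $T$. On our task this budget suffices for a secret Defense, yet no polynomial budget suffices once verdicts are visible. For bounded VC-dimension, publication is possible with training cost linear in $T$ and inference cost independent of $T$.

## 2 Related Work

### 2.1 Adversarial Robustness

Computationally bounded attackers were studied in [GJMM20]. The closest works to ours are [GTNP25] and [GGS]. The latter removes the Watermark alternative and measures attacks by expected error, a convention we follow. Its defense guarantees that a successful attack changes the flag rate of a privately instantiated rule. Ours bounds the error of answered queries and has no private string.

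For generative tasks, [GGS] also separate fixed published models from defenses that compute at inference time, at a quadratic gap and under cryptographic assumptions. We take from that work the idea of an attacker who uses the defender to climb a hierarchy of inputs. Our separation concerns detectors for classification, is unconditional, and has a gap of $2^{\Omega(\sqrt n)}$.

### 2.2 Abstention and Calibration

Goldwasser et al. [GKKM20] allow a learner to reject individual test points, while [KSV24] allow it to reject the whole test set. Klivans et al. [KPSV26] prove these models equivalent in the distribution-free setting. There the rejection rule is fitted after test data arrive. Our rule is published before the attacker moves, and the detector we start from need only be sound against bounded attackers.

Multicalibration [HKRR18] gives estimates that remain valid under a fixed class of reweightings [KKG+22]. Our attackers may leave the support of the distribution and may run the score itself. We use the squared-error potential of [TTV09, HKRR18], a hybrid argument [GM84], a sampling argument in the style of [New91], and small-support strategies [LY94].

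### 2.3 Attacks Through Feedback

Recovering a key from accept/reject bits is known as a reaction attack [HGS99]. Our probes adapt Regev's search-to-decision reduction [Reg05], and our keys are hidden by Shamir's polynomial technique [Sha79]. Feedback also defeats mechanisms in adaptive data analysis [HU14]. There the number of queries is polynomial in the mechanism's sample size, whereas here it is polylogarithmic.

## 3 Modeling

We use the model of [GTNP25]. Except in Theorem 1, statements concern one input length $n$, and their implicit constants are universal.

### 3.1 Learning

A *learning task* $\mathbb L$ is a distribution over pairs $\omega=(\mathcal D,h)$, where $\mathcal D$ is a distribution on $\{0,1\}^n$ and $h:\{0,1\}^n\to\{0,1\}$. All probabilities include the draw of $\omega$ unless stated otherwise.

For a model $f$, put $e(x)=\mathbb 1[f(x)\ne h(x)]$ and $\mathrm{err}(f)=\mathbb E_{x\sim\mathcal D}\,e(x)$, the latter for fixed $\omega$. For a batch $\mathbf x$ of $q$ inputs, $\mathrm{err}(\mathbf x,\mathbf y)$ is the fraction of indices with $y_i\neq h(x_i)$. The letters $z$ and $\mathbf z$ always denote fresh draws from $\mathcal D$ and $\mathcal D^q$.

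### 3.2 Interaction

Parties are Boolean circuits of fan-in two, with designated inputs for coins and for examples $(x,h(x))$. Size includes input gates, so a circuit of size $S$ reads at most $S$ examples. Different runs share $\omega$ and have independent coins and examples.

Models are sent as strings and evaluated by a fixed circuit. Whenever a party of size $b$ outputs models, we assume that this evaluation circuit also has size at most $b$.

### 3.3 Computational Indistinguishability

A random pair $(f,\mathbf x)$ is *$\gamma$-undetectable for size $b$* if every circuit $C$ of size $b$ satisfies
$$\big|\Pr[C(f,\mathbf x)=1]-\Pr[C(f,\mathbf z)=1]\big|\le\gamma .$$

## 4 Secret Defenses, Public Defenses and Transferable Attacks

The first definition is the Adversarial Defense of [GTNP25].

**Definition 1** (*Secret Defense*). A circuit $\mathbf B$ outputs a model $f$, then receives a batch $\mathbf x$ and decides whether to flag it. It is a *Secret Defense against size $S$* with parameters $(q,\epsilon,l,c,s)$ if the following hold.

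1. **Correctness:** $\mathrm{err}(f)\le\epsilon$ with probability at least $l$.
2. **Completeness:** $\mathbf z$ goes unflagged with probability at least $c$.
3. **Soundness:** For every $\mathbf A$ of size $S$, the probability that $\mathbf x=\mathbf A(f)$ goes unflagged and has $\mathrm{err}(\mathbf x,f(\mathbf x))>7\epsilon$ is at most $s$.

We summarize these parameters by the *price* $v_0:=9\epsilon+s+(1-c)+2(1-l)$.

**Definition 2** (*Public Defense*). A training circuit of size $S_{\rm tr}$ outputs a string $\theta$. An evaluation circuit of size $S_{\rm ev}$, which uses no coins and no examples, maps $(\theta,x)$ to a label $f(x)$ and a score $\phi(x)\in[0,1]$ written in binary. The pair is a *Public Defense against size $T$* with *error* $\bar\epsilon$, *price* $v$ and *slack* $\gamma$ if the following hold.

1. **Correctness:** $\mathbb E\,\mathrm{err}(f)\le\bar\epsilon$.
2. **Completeness:** $\mathbb E\,\phi(z)\le v$.
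3. **Soundness:** Every circuit of size $T$ that receives $\theta$ and outputs an input $x$ and a bit $w$ satisfies
$$\mathbb E\big[w\cdot(e(x)-\phi(x))\big]\le\gamma .$$

The bit $w$ lets Alice attack only when it suits her. It also turns the score into an abstention rule. Suppose Bob answers exactly when $\phi(x)\le\beta$. Taking $w=\mathbb 1[\phi(x)\le\beta]$ shows that, against every white-box attacker of size $T-O(S_{\rm ev})$,
$$\Pr[\text{Bob answers and is wrong}]\le\beta\cdot\Pr[\text{Bob answers}]+\gamma .$$
By Markov's inequality, he abstains on natural inputs with probability at most $v/\beta$.

A constant score achieves price plus slack equal to $1$, which is the trivial benchmark. The interesting regime is $T\gg S_{\rm ev}$, where Alice can run the published circuit many times.

| Property | Secret Defense | Public Defense |
|---|---|---|
| Alice sees | The classifier | Everything used at inference |
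| Bob examines | A batch | One query |
| Bob's output | A flag | A bound on the probability of error |

**Definition 3** (*Transferable Attack*). A circuit that outputs $(f,\mathbf x)$ is a *$(\tau,\gamma)$-Transferable Attack against size $b$* if the following hold.

1. **Transferability:** Every $\mathbf B$ of size $b$ has $\mathbb E\,\mathrm{err}(\mathbf x,\mathbf B(f,\mathbf x))\ge\tau$.
2. **Undetectability:** The pair $(f,\mathbf x)$ is $\gamma$-undetectable for size $b$.

Giving $f$ to Bob only strengthens this notion. Each such Bob has error above $2\epsilon$ with probability at least $\tau-2\epsilon$, which is the form used in [GTNP25].

## 5 Main Result

Say that a family of tasks has *defense exponent $\alpha$ at price $v_0$* if there are polynomials $p(n),q(n)$ with the following property. For every polynomial $S(n)$ and all large $n$, there is a Secret Defense of size $S^\alpha p$, batch size $q$ and price at most $v_0$ against size $S$.

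**Theorem 1** (*Main Theorem*).

1. *Suppose a family has defense exponent $\alpha<1$ at price $v_0$. Then for all polynomials $R(n)$ and $1/\gamma(n)$, it has a polynomial-size Public Defense with price $v_0+\gamma$ and slack $\gamma$ against size $R\cdot S_{\rm ev}$. Its model is that of a Secret Defense.*
2. *There are a family with defense exponent $1$ at negligible price, and a polynomial $R(n)$, with the following property. Every Public Defense against size $R\cdot S_{\rm ev}$ that is trained on $2^{o(\sqrt n)}$ examples has*
$$\text{error}+\text{price}+\text{slack}\ \ge\ 1-o(1).$$

*Proof (Sketch).* For part 1, Bob averages many independent copies of the detector. The average is close to its expectation on all batches at once, so Alice cannot exploit the particular examples behind it.

Bob then builds a batch against himself, one position at a time. At each position he holds a reference query $x^*$ and an estimate of its error probability. The score of $x$ is this estimate plus a multiple of the extra suspicion caused by putting $x$ in place of $x^*$. An attacker who violates the score improves either the reference query or the estimate. The score is therefore sound after polynomially many repairs.

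The prices of the $q$ resulting scores telescope. If all were large, the completed batch would break the Secret Defense. Building the batch requires running the detector many times, and this is where cheapness is needed.

Appendices A and B give the full proof, with the quantitative statement in Theorem 4. Part 2 is outlined next and proved in Appendix C.

## 6 A Task Whose Defenses Must Stay Secret

**Theorem 2** (*Ladder Task, informal*). *There is a classification task, learned to negligible error by the constant $0$, with the following properties.*

1. *For every $S$, it has a Secret Defense of size $S\cdot\mathrm{poly}(n)$ against size $S$, at negligible price.*
2. *One polynomial-time attacker, given query access to any detector trained on $2^{o(\sqrt n)}$ examples, produces positive inputs that pass almost as often as natural ones.*
3. *A stateful defender with that much data must either err or refuse almost all natural queries in the attacker's stream.*

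*Proof (Sketch).* The positive inputs are arranged on rungs $1,\dots,L$, and rung $j$ has a key $\kappa_j$. Learning $\kappa_j$ from data takes about $2^j$ examples. Producing an input on rung $j$ requires only the previous key, $\kappa_{j-1}$.

An Alice with at most $2^J$ examples is thus confined to the first $J$ rungs, and Bob can afford to learn all of them. But any detector that distinguishes rung $j$ from natural inputs reveals $\kappa_j$ through its verdicts, one bit at a time. Alice uses this key to reach the next rung. She continues until she finds a rung that Bob does not recognize.

The formal statement is Theorem 5, proved in Appendix C.

## 7 Tasks with Public Defenses

The construction behind Theorem 1 also works with a distribution over detectors. Combining it with the minimax theorem gives a statement about every task.

**Theorem 3** (*Public Defense or Transferable Attack*). *There is a universal polynomial $P=\mathrm{poly}(n,q,1/\gamma)$ such that the following holds for all $q$ and $\gamma\in(0,1)$. Let $\mathbb L$ have a learner of size $b$ with $\mathbb E\,\mathrm{err}(f)=\bar\epsilon$, and let $T\ge Pb$. Then for some $v\in[0,1]$, all of the following exist.*

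1. *A Public Defense against size $T$ with error $\bar\epsilon$, price $v+\gamma$, slack $\gamma$, $S_{\rm tr}\le PT$ and $S_{\rm ev}\le Pb$.*
2. *A circuit of size $PTb\log b$ that outputs the learner's model $f$ and a batch $\mathbf x$, such that $(f,\mathbf x)$ is $\gamma$-undetectable for size $b$ and $\mathbb E\,\mathrm{err}(\mathbf x,f(\mathbf x))\ge v-\gamma$.*
3. *A $\big(\frac{v-\bar\epsilon}{2}-\gamma,\ \gamma\big)$-Transferable Attack of size $PTb\log b$ against size $b$.*

*In particular, for every $\tau$ there is either a $(\tau,\gamma)$-Transferable Attack or a Public Defense of price $2\tau+\bar\epsilon+3\gamma$, with these sizes.*

The same $v$ appears in the first two items. Up to the stated changes in circuit size, a white-box guarantee for single queries costs no more than the error that an undetectable batch can already cause. The proof is in Appendix D.

We close with classes of bounded VC-dimension. Both lemmas are proved in Appendix E.

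**Lemma 1** (*Public Defense for bounded VC-dimension*). *Suppose the ground truths of $\mathbb L$ lie in a class of VC-dimension $\mathrm{poly}(n)$ for which empirical risk minimization on arbitrarily labeled samples has polynomial-size circuits. For sufficiently small $\epsilon$ and every $\gamma\in(0,1)$, there is $Q=\mathrm{poly}(n,1/\epsilon,1/\gamma)$ with the following property. For every $T\ge Q$, the task has a Public Defense against size $T$ with error $2\epsilon$, price $13\epsilon+\gamma$, slack $\gamma$, $S_{\rm tr}\le QT$ and $S_{\rm ev}\le Q$.*

**Lemma 2** (*Training must grow with the attacker*). *For $10\le K\le 2^n$, there are a task of VC-dimension $1$ and a bound $T=O(Kn)$ such that the following holds. Every Public Defense against size $T$, with error and price at most $\frac1{10}$ and slack at most $\frac12$, has $S_{\rm tr}>K/100$.*

## Appendix A. The Publication Lemma

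Fix a learner and let $f$ be its output. An *auditor* is a circuit $V(f,\mathbf x)$, with its own coins and examples, whose output lies in $\{0,\frac1q,\dots,1\}$. A *mixed auditor* is a distribution over auditors. For an attacker $\mathbf A$ with output $\mathbf x=\mathbf A(f)$ and an integer $\Lambda\ge1$, define
$$\mathcal G_\Lambda(\mathbf A,V)=\mathbb E\,\mathrm{err}(\mathbf x,f(\mathbf x))-\Lambda\big(\mathbb E\,V(f,\mathbf x)-\mathbb E\,V(f,\mathbf z)\big).$$

**Lemma 3** (*Publication*). *There is a universal polynomial $P_0=\mathrm{poly}(n,q,\Lambda,1/\gamma)$ such that the following holds for $\gamma\in(0,1)$. Let the learner, and all circuits in the support of a mixed auditor $V$, have size at most $b$. Let $T\ge P_0b$, and suppose that $\mathcal G_\Lambda(\mathbf A,V)\le v$ for all $\mathbf A$ of size $P_0T$.*

*Then there is a Public Defense against size $T$ with price $v+\gamma$, slack $\gamma$, $S_{\rm tr}\le P_0T$ and $S_{\rm ev}\le P_0b$. Its model is the learner's output.*

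*Proof.* Let $M=\Lambda q$, and let $\eta$ be the power of two in $(\gamma/16,\gamma/8]$.

**Freezing the auditor.** For a sequence $\mathbf p$ of $j\le q$ inputs, put
$$W(\mathbf p)=M\cdot\mathbb E\big[V\big(f,(\mathbf p,z_{j+1},\dots,z_q)\big)\ \big|\ \omega,f\big].$$
For $j<q$ and every fixed $\omega,f,\mathbf p$, we have
$$\mathbb E_{z\sim\mathcal D}\,W(\mathbf pz)=W(\mathbf p).\tag{1}$$

Let $N$ be the least power of two that is at least $M^2(qn+2)/\eta^2$. Independently for $i\le N$, draw a circuit $V_i$ from the mixture, its coins and examples $\rho_i$, and a batch $\mathbf z^i\sim\mathcal D^q$. Define
$$\widehat W(\mathbf p)=\frac MN\sum_{i=1}^N V_i\big(f,(\mathbf p,z^i_{j+1},\dots,z^i_q);\rho_i\big).$$
Given $\omega$ and $f$, this is an average of $N$ independent variables in $[0,M]$ with mean $W(\mathbf p)$. There are fewer than $2^{qn+1}$ sequences $\mathbf p$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
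$$\mathbb E\max_{\mathbf p}\big|\widehat W(\mathbf p)-W(\mathbf p)\big|\le M\sqrt{(qn+2)/N}\le\eta.\tag{2}$$

Fix circuits $V_1,\dots,V_N$ for which the left side of (2) is at most $\eta$. The function $W$ still refers to the original mixture. Let $\sigma=(f,(\rho_i,\mathbf z^i)_{i\le N})$. Then $\widehat W$ is computed deterministically from $\sigma$. Because of the maximum, (2) also applies to sequences that depend on $\sigma$.

**States.** We extend a circuit that samples $\sigma$ in $q$ stages. When stage $j$ begins, the circuit also computes a sequence $\mathbf p=\mathbf p_{j-1}$ of $j-1$ inputs.

A *state* is an extension of this circuit that further computes an input $x^*$ and a multiple $\mu\in[0,1]$ of $\eta$. It determines
$$\theta=(\sigma,\mathbf p,x^*,\mu),\qquad \psi(x)=\mu+\widehat W(\mathbf px)-\widehat W(\mathbf px^*).$$
All these numbers are dyadic with $O(\log(MN))$ bits. For a large enough polynomial $P_0$, a circuit of size $P_0b\le T$ computes $f(x)$, $\psi(x)$ and the truncation of $\psi(x)$ to $[0,1]$ exactly from $(\theta,x)$. This size does not depend on how $x^*$ and $\mu$ were produced.

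Let $C$ be a constant such that size $CT$ suffices to run a circuit of size $T$, evaluate $\psi$ on its output, and compare the result with $0$ or $1$. Call a state *stable* if both of the following hold.

* **(i)** $\mathbb E[\mu-e(x^*)]\le\eta$.
* **(ii)** $\mathbb E[w(e(x)-\psi(x))]\le2\eta$ for every circuit of size $CT$ that maps $\theta$ to $(x,w)$.

**Reaching a stable state.** Start with $x^*=0^n$ and $\mu=0$, and track
$$U=\mathbb E\big[e(x^*)-\widehat W(\mathbf px^*)\big]\in[-M,1],\qquad Y=\mathbb E\big[(\mu-e(x^*))^2\big]\in[0,1].$$

If (i) fails, replace $\mu$ by $\max(\mu-\eta,0)$. Truncation to $[0,1]$ cannot increase the distance to $e(x^*)$. So $Y$ drops by at least $2\eta\cdot\eta-\eta^2=\eta^2$, while $U$ is unchanged.

Otherwise, if (ii) fails, append one copy of a violating circuit, with fresh coins and examples, to obtain $(x,w)$. We have the identity
$$e(x)-\psi(x)=\big[e(x^*)-\mu\big]+\Big[\big(e(x)-\widehat W(\mathbf px)\big)-\big(e(x^*)-\widehat W(\mathbf px^*)\big)\Big].$$
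After multiplication by $w$, one of the two brackets has expectation above $\eta$.

* If it is the first, replace $\mu$ by $\min(\mu+\eta w,1)$. Again $Y$ drops by at least $\eta^2$ and $U$ is unchanged.
* Otherwise, replace $x^*$ by $x$ whenever $w=1$. Then $U$ rises by more than $\eta$.

There are at most $(M+1)/\eta$ updates of $x^*$, and at most $\eta^{-2}$ consecutive updates of $\mu$. We therefore reach a stable state after $O(M/\eta^3)$ updates. Each update adds $O(T)$ gates. The choice of update is made when the circuit is designed, so the circuit itself never evaluates $e$.

Write $\theta_j,\psi_j,x_j$ for the values of $\theta,\psi,x^*$ in this stable state. End the stage by setting $\mathbf p_j=\mathbf p_{j-1}x_j$.

**Some stage has a low price.** By (1) and two uses of (2),
$$\mathbb E\,\widehat W(\mathbf p_{j-1}z)\le\mathbb E\,\widehat W(\mathbf p_{j-1})+2\eta.$$
Together with (i), this gives
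$$\mathbb E\,\psi_j(z)\le\mathbb E\,e(x_j)+\mathbb E\,\widehat W(\mathbf p_{j-1})-\mathbb E\,\widehat W(\mathbf p_j)+3\eta .$$
Put $\mathbf x=\mathbf p_q$. Average over $j$, and apply (2) to the two terms that survive the telescoping:
$$\frac1q\sum_{j=1}^q\mathbb E\,\psi_j(z)\le\mathbb E\,\mathrm{err}(\mathbf x,f(\mathbf x))+\frac{\mathbb E\,W(\emptyset)-\mathbb E\,W(\mathbf x)}q+5\eta.\tag{3}$$

Let $\mathbf A^*$ receive $f$, sample the rest of $\sigma$, run all the stages, and output $\mathbf x$. Even with the learner included, its size is $O(qMT/\eta^3)$, which is at most $P_0T$ for large enough $P_0$.

The auditor in $\mathcal G_\Lambda(\mathbf A^*,V)$ is drawn and run independently of $\mathbf A^*$, given $\omega$ and $f$. Hence
$$\mathbb E\,W(\mathbf x)=M\,\mathbb E\,V(f,\mathbf x),\qquad \mathbb E\,W(\emptyset)=M\,\mathbb E\,V(f,\mathbf z).$$
The right side of (3) is therefore $\mathcal G_\Lambda(\mathbf A^*,V)+5\eta\le v+5\eta$. Fix $j$ with $\mathbb E\,\psi_j(z)\le v+5\eta$.

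**The Public Defense.** Training runs the first $j$ stages and publishes $\theta_j$. Write $\psi=\psi_j$, and let the score be $\phi=\min(1,\max(0,\psi))$.

For completeness, apply (ii) to the attacker who outputs a fresh $z$ with $w=\mathbb 1[\psi(z)<0]$. This gives $\mathbb E\max(0,-\psi(z))\le2\eta$. Since $\phi\le\psi+\max(0,-\psi)$, the price is at most $v+7\eta\le v+\gamma$.

For soundness, let an attacker of size $T$ output $(x,w)$, and put $w'=w\cdot\mathbb 1[\psi(x)<1]$. Then
$$w\,(e(x)-\phi(x))\le w'\,(e(x)-\psi(x)).$$
Indeed, the left side is nonpositive when $\psi(x)\ge1$, and $\phi(x)\ge\psi(x)$ otherwise. By (ii), the right side has expectation at most $2\eta\le\gamma$. ∎

## Appendix B. Cheap Defenses Can Be Published

**Theorem 4.** *There is a universal polynomial $P=\mathrm{poly}(n,q,1/\gamma)$ such that the following holds for $\gamma\in(0,1)$ and $T\ge Pb$. Suppose $\mathbb L$ has a Secret Defense of size $b$, batch size $q$ and price $v_0$ against size $PT$.*

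*Then $\mathbb L$ has a Public Defense against size $T$ with price $v_0+\gamma$, slack $\gamma$, $S_{\rm tr}\le PT$ and $S_{\rm ev}\le Pb$. The two Defenses produce their models in the same way.*

*Proof.* Let $\mathbf B$ be the Secret Defense, and take its first phase as the learner. Then $\mathbb E\,\mathrm{err}(f)\le\epsilon+1-l$.

The auditor $V(f,\mathbf x)$ runs an independent copy of $\mathbf B$, obtains its model $f'$, and submits $\mathbf x$ to that copy. If the batch is flagged, $V$ outputs $1$. Otherwise it outputs the fraction of $\mathbf x$ on which $f$ and $f'$ differ. Its size is $b'=O(qb)$.

On natural batches,
$$\mathbb E\,V(f,\mathbf z)\le(1-c)+2(\epsilon+1-l).\tag{4}$$
On every batch, the triangle inequality gives
$$\mathrm{err}(\mathbf x,f(\mathbf x))\le V(f,\mathbf x)+7\epsilon+\mathbb 1\big[\mathbf x\text{ is unflagged and }\mathrm{err}(\mathbf x,f'(\mathbf x))>7\epsilon\big].\tag{5}$$

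Let $P_0$ be the polynomial of Lemma 3 with $\Lambda=1$, and let $P$ be a large constant times $qP_0$. Given $\mathbf A$ of size $P_0T$, consider the attacker who ignores $f'$, learns her own $f$, and sends $\mathbf A(f)$. Her size is at most $P_0T+b\le PT$. By soundness of $\mathbf B$, the indicator in (5) has expectation at most $s$.

Combining (4) and (5) gives $\mathcal G_1(\mathbf A,V)\le v_0$. Since $T\ge Pb\ge P_0b'$, Lemma 3 applies. ∎

*Proof of Theorem 1, part 1.* Choose a polynomial $S\ge(RP^2p)^{1/(1-\alpha)}$. Put $b=S^\alpha p$ and $T=RPb$. Then $PT\le S$, so Theorem 4 applies. It gives a polynomial-size Public Defense against size $T\ge R\cdot S_{\rm ev}$. ∎

## Appendix C. Defenses That Cannot Be Published

**Definition 4** (*Ladder Task*). Let $1\le L\le k/3$ and $\mathbb F=\mathbb F_{2^k}$, and identify $\mathbb F$ with $\{0,1\}^k$. Put $\kappa_0=0$. Independently for $j=1,\dots,L$, the task draws a uniform key $\kappa_j\in\{0,1\}^k$ and a uniform polynomial $p_j$ over $\mathbb F$ of degree less than $2^j$. For $t\in\mathbb F$ and $a\in\mathbb F^k$, set
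$$F_j(t,a)=p_j(t)+\sum_{i=1}^k\kappa_{j,i}\,a_i ,$$
where $\kappa_{j,i}$ is the $i$-th bit of $\kappa_j$. A draw from $\mathcal D$ has two independent parts:

* a *hint* $(t,a,F_1(t,a),\dots,F_L(t,a))$, with $(t,a)$ uniform;
* a *payload* $(t',a',u)$, uniform in $\mathbb F\times\mathbb F^k\times\mathbb F$.

An input is *on rung $j$* if its payload satisfies $u=F_j(t',a')+\kappa_{j-1}$. Its label is $1$ exactly when it is on some rung.

The input length is $n=\Theta(k^2)$, and a natural input is positive with probability at most $L2^{-k}$. Sampling and labeling take time $2^L\mathrm{poly}(k)$, which is polynomial when $L=O(\log k)$. Let $\mathcal D_j$ denote a fresh hint together with an independent uniform payload on rung $j$. Put $\nu=2^{1-k/3}$.

**Lemma 4** (*Keys are hidden*). *Consider an unbounded algorithm that receives at most $2^j$ labeled examples, together with $p_i$ and $\kappa_i$ for all $i\neq j$. It outputs $\kappa_j$ with probability at most $\nu$.*

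*Proof.* Replacing all labels by $0$ changes the success probability by at most $2^LL2^{-k}$. The values $t$ in the hints are distinct except with probability $4^L2^{-k}$.

When they are distinct, the values $p_j(t)$ are independent and uniform. The modified view is then independent of $\kappa_j$. The total success probability is at most $(L2^L+4^L+1)2^{-k}\le\nu$. ∎

A party who knows $\kappa_{j-1}$ can form a *probe* from two fresh examples, an index $i\le k$, a guess $g\in\{0,1\}$ and an element $r\in\mathbb F$. The probe copies the hint of the first example. From the hint $(t,a,\dots)$ of the second, it forms the payload
$$\big(t,\ a',\ F_j(t,a)+\kappa_{j-1}+gr\big),$$
where $a'$ is $a$ with $r$ added to coordinate $i$.

**Lemma 5** (*Probes*). *Fix $\omega$. If $r=0$, the probe has distribution $\mathcal D_j$. If $r$ is uniform, it has distribution $\mathcal D_j$ when $g=\kappa_{j,i}$, and distribution $\mathcal D$ otherwise.*

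*Proof.* In characteristic two, the last entry of the payload equals
$$F_j(t,a')+\kappa_{j-1}+(g+\kappa_{j,i})\,r.$$
The pair $(t,a')$ is uniform and independent of $r$. The final term vanishes if $r=0$ or $g=\kappa_{j,i}$, and it is uniform in the remaining case. ∎

**Theorem 5** (*Ladder Task*). *The following hold for all sufficiently large $k$.*

**(a)** *For all $S$ and $q$, the task has a Secret Defense of size $(S+q)\,\mathrm{poly}(k)$ against size $S$, with $\epsilon=2^{-k/4}$, $l=1$ and $1-c=s=q2^{-k/4}$.*

**(b)** *For all $q$ and $\gamma\in(0,1)$, there is an attacker of size $\mathrm{poly}(k,q,1/\gamma)$ that uses $m=O(qk^3/\gamma^2)$ examples and oracle calls and has the following property whenever $m\le2^{L-1}$. Let $\mathcal O$ be a map from batches to $\{0,1\}$, possibly using fresh coins on each call, chosen in any way from $2^{L-1}$ examples. Given access to $\mathcal O$, the attacker outputs a batch $\mathbf x$ that is entirely positive except with probability $2^{-k/4}$, and*
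$$\Pr[\mathcal O(\mathbf x)=1\text{ and }\mathbf x\text{ is entirely positive}]\ \ge\ \Pr[\mathcal O(\mathbf z)=1]-\gamma-2^{-k/4}.$$

**(c)** *Let an arbitrary stateful responder with $2^{L-1}$ examples answer up to $2^{L-2}$ queries, one at a time, with $0$, $1$ or "abstain". There is an attacker, using $\mathrm{poly}(k)$ time per query, with two properties.*

* *Until the first wrong answer, each of her queries has distribution $\frac12\mathcal D+\frac12\mathcal D_j$ for some $j$, given $\omega$ and the past.*
* *The probability that the responder answers $0$ a total of $kL$ times without having made a mistake is at most $\nu$.*

*Proof.*

**Part (a).** Let $J\ge1$ be the least index with $2^J\ge S$, or $J=L$ if there is none. Bob publishes the constant model $0$. He learns $p_j$ and $\kappa_j$ for all $j\le J$, and flags a batch if some query lies on one of these rungs.

To learn rung $j$, he takes $2^j$ hints. Their values $t$ are distinct except with probability $4^L2^{-k}$. He interpolates polynomials $I_0,I_1,\dots,I_k$ of degree less than $2^j$ such that $I_0(t)=F_j(t,a)$ and $I_i(t)=a_i$ on these hints. Then
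$$p_j=I_0+\sum_{i=1}^k\kappa_{j,i}I_i.$$
Each further hint gives the equation
$$F_j(t,a)+I_0(t)=\sum_{i=1}^k\kappa_{j,i}\,\big(a_i+I_i(t)\big),$$
whose coefficient vector is uniform in $\mathbb F^k$. With $k$ further hints, the system is nonsingular except with probability $2^{1-k}$. Over all rungs, learning fails with probability at most $L\nu$.

Interpolation at $d$ points, and evaluation of a polynomial of degree less than $d$ at $q$ points, have straight-line programs with $(d+q)\,\mathrm{polylog}(d)$ field operations [GG13, Chapter 10]. Since $2^J\le2S$ and $J\le k$, Bob has size $(S+q)\,\mathrm{poly}(k)$.

If learning succeeds, a natural batch is flagged only when it contains a positive input. That has probability at most $qL2^{-k}$.

If learning succeeds, an unflagged batch contains an error only when some query lies on a rung $j>J$. Such a query, together with $p_j$ and $\kappa_j$, reveals $\kappa_{j-1}=u+F_j(t',a')$. Alice has at most $S\le2^{j-1}$ examples, and the constant model tells her nothing. By Lemma 4 and a union bound over queries and rungs, this has probability at most $qL\nu$.

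Both failure probabilities are thus at most $2qL\nu\le q2^{-k/4}$.

**Part (b).** Given $\omega$ and $\mathcal O$, let $\alpha_0$ be the probability that $\mathcal O$ outputs $1$ on $\mathcal D^q$, and let $\alpha_j$ be this probability on $\mathcal D_j^q$. Each estimate below uses $O(k/\gamma^2)$ independent batches and is accurate to within $\gamma/8$ except with probability $2^{-k}$.

Alice first computes an estimate $\hat\alpha_0$. Starting from $\kappa_0=0$, she does the following for $j=1,\dots,L$.

1. Using probes with $r=0$, she computes an estimate $\hat\alpha_j$.
2. If $\hat\alpha_j\ge\hat\alpha_0-3\gamma/4$, she outputs a fresh batch of such probes and stops.
3. Otherwise, for each $i$ and each $g\in\{0,1\}$, she estimates the acceptance probability of a batch of independent probes with uniform $r$. She records the guess with the smaller estimate as $\kappa_{j,i}$.

If she never stops, she outputs an arbitrary batch. She makes at most $1+L(2k+1)\le k^2$ estimates, which gives the bound on $m$.

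Suppose that all estimates are accurate and that she holds the correct $\kappa_{j-1}$. If she stops at rung $j$, then $\alpha_j\ge\alpha_0-\gamma$. If she does not, then $\alpha_j<\alpha_0-\gamma/2$. By Lemma 5, the correct guess is accepted with probability $\alpha_j$ and the wrong guess with probability $\alpha_0$, so step 3 recovers $\kappa_j$.

By induction, when all estimates are accurate she either stops at a rung with $\alpha_j\ge\alpha_0-\gamma$ or learns $\kappa_L$. Alice and the procedure that chose $\mathcal O$ together use at most $2^L$ examples. By Lemma 4, she learns $\kappa_L$ with probability at most $\nu$.

Hence, except with probability $k^22^{-k}+\nu\le2^{-k/4}$, her output is a fresh draw from some $\mathcal D_j^q$ with $\alpha_j\ge\alpha_0-\gamma$. Taking expectations proves (b).

**Part (c).** Alice works through the bits $\kappa_{1,1},\dots,\kappa_{L,k}$ in order. For the current bit she sends probes, each with a fresh uniform guess $g$ and a fresh uniform $r$. When the answer is $0$, she records $1-g$ and moves to the next bit. She stops after the last bit.

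If an answer $0$ is correct, the probe was not on rung $j$. Provided her earlier records are correct, Lemma 5 then gives $g\ne\kappa_{j,i}$. So all her records are correct until the first mistake, and the claim about the distribution of queries follows from Lemma 5.

After $kL$ answers $0$ with no mistake, she holds $\kappa_L$. The two parties use at most $2^{L-1}+2\cdot2^{L-2}=2^L$ examples, so Lemma 4 bounds this probability by $\nu$. ∎

**Note.** Part (b) applies to every Secret Defense with at most $2^{L-1}$ examples, whatever model it publishes. Fix its examples, and let $\mathcal O(\mathbf x)=1$ when $\mathbf x$ is unflagged and $f$ labels at most half of it with $1$. Markov's inequality gives $\Pr[\mathcal O(\mathbf z)=1]\ge c-2\,\mathbb E\,\mathrm{err}(f)-2L2^{-k}$. So an Alice who sees verdicts gets a batch of error at least $\frac12$ past the detector with probability at least $c-2\,\mathbb E\,\mathrm{err}(f)-\gamma-2^{1-k/4}$.

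*Proof of Theorem 1, part 2.* Take $L=\lfloor k/3\rfloor$ and $q=1$, and pad inputs with ignored bits to cover every length $n$. By Theorem 5(a), the defense exponent is $1$ at price $11\cdot2^{-k/4}$.

Consider a Public Defense with error $\bar\epsilon$ and price $v$, trained on at most $2^{L-1}=2^{\Theta(\sqrt n)}$ examples. Let $\mathcal O(x)=1$ with probability $(1-\phi(x))\cdot\mathbb 1[f(x)=0]$. Given $\theta$, each call costs $O(S_{\rm ev})$ gates. Moreover,
$$\Pr[\mathcal O(z)=1]\ge1-v-\bar\epsilon-L2^{-k}.$$

Run the attacker of Theorem 5(b) with accuracy $1/k$, and output her query $x$ with $w=\mathbb 1[f(x)=0]$. This circuit has size $\mathrm{poly}(k)\cdot S_{\rm ev}$.

When $h(x)=1$, the quantity $w(e(x)-\phi(x))$ equals the probability that $\mathcal O(x)=1$. Otherwise it is at least $-1$. The slack is therefore at least
$$1-v-\bar\epsilon-\tfrac1k-3\cdot2^{-k/4}.\qquad ∎$$

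## Appendix D. Public Defenses or Transferable Attacks

We use the following theorem of Lipton and Young [LY94]. Consider a finite zero-sum game whose payoffs lie in an interval of length $\ell$, and a player whose opponent has $K$ pure strategies. For every integer $m\ge\ln K/(2\delta^2)$, this player has a multiset of $m$ pure strategies whose uniform mixture guarantees the value of the game up to $\delta\ell$.

*Proof of Theorem 3.* Let $\Lambda=\lceil2/\gamma\rceil$, and let $P_0$ be as in Lemma 3. Choose $b'=O(qb)$ so that the auditors of size $b'$ include:

* the constant $0$;
* every distinguisher of size $b$, and its negation;
* for every $\mathbf B$ of size $b$, the fraction $\Delta_{\mathbf B}(f,\mathbf x)$ of positions where $\mathbf B(f,\mathbf x)$ and $f(\mathbf x)$ differ.

Let $v$ be the value of the game with payoff $\mathcal G_\Lambda$, in which attackers of size $P_0T$ maximize and auditors of size $b'$ minimize. The attacker who sends a natural batch shows that $v\ge0$. The zero auditor shows that $v\le1$.

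**The Defense.** Take $P$ large enough that $Pb\ge P_0b'$. Applying Lemma 3 to an optimal mixed auditor gives item 1.

**The undetectable attack.** There are $2^{O(b'\log b')}$ auditors, and payoffs lie in $[-\Lambda,\Lambda+1]$. So there is a uniform mixture $\mathbf A$ of $O(\Lambda^2b'\log b'/\gamma^2)$ attackers, whose number we take to be a power of two, such that
$$\mathcal G_\Lambda(\mathbf A,V)\ge v-\gamma/2\quad\text{for every auditor }V\text{ of size }b'.\tag{6}$$
One circuit can run the learner, run all these attackers, and select an output at random. Its size is at most $PTb\log b$ for large enough $P$.

Taking $V=0$ in (6) gives $\mathbb E\,\mathrm{err}(\mathbf x,f(\mathbf x))\ge v-\gamma/2$. Since errors are at most $1$ and $v\ge0$, inequality (6) also gives
$$\mathbb E\,V(f,\mathbf x)-\mathbb E\,V(f,\mathbf z)\le\frac{1+\gamma/2}{\Lambda}\le\gamma\tag{7}$$
for every $V$. Applying (7) to distinguishers and their negations proves item 2.

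**Transferability.** Replace the batch by a natural one with probability $\frac12$. This preserves undetectability and, after enlarging $P$, the size bound. By the triangle inequality, a Bob $\mathbf B$ of size $b$ has expected error at least
$$\tfrac12\big(v-\tfrac\gamma2-\mathbb E\,\Delta_{\mathbf B}(f,\mathbf x)\big)+\tfrac12\big(\mathbb E\,\Delta_{\mathbf B}(f,\mathbf z)-\bar\epsilon\big).$$
By (7), this is at least $\frac{v-\bar\epsilon}2-\gamma$, which proves item 3.

Finally, if $\frac{v-\bar\epsilon}2-\gamma<\tau$, then $v+\gamma<2\tau+\bar\epsilon+3\gamma$. ∎

## Appendix E. Bounded VC-Dimension

*Proof of Lemma 1.* We use the Defense for bounded VC-dimension in [GTNP25, Appendix H], which is based on [GKKM20]. Under our hypotheses, it is a Secret Defense against attackers of every size. It has $l=c=1-\epsilon$ and $s=\epsilon$, and both its size and its batch size are $\mathrm{poly}(n/\epsilon)$.

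Its price is $13\epsilon$, and its model has expected error at most $2\epsilon$. Theorem 4 applies for every $T\ge Pb$, and we take $Q=Pb$. ∎

*Proof of Lemma 2.* Let $\mathcal D$ be uniform on $K$ fixed points, and let $h$ be the indicator of a uniformly random point $x_0$ among them. Suppose that $S_{\rm tr}\le K/100$.

Let $\theta'$ be the result of training with every label replaced by $0$. It is independent of $x_0$, and it equals $\theta$ except with probability $0.01$. So $(\theta,x_0)$ and $(\theta,z)$ are within total variation distance $0.02$. The function $1-f-\phi$ takes values in $[-1,1]$, and $\mathbb E f(z)\le0.1+1/K\le0.2$. Therefore
$$\mathbb E[e(x_0)-\phi(x_0)]=\mathbb E[1-f(x_0)-\phi(x_0)]\ge1-0.2-0.1-0.04=0.66 .$$

Alice reads $3K$ examples. If one is positive, she outputs it with $w=1$. Otherwise she sets $w=0$. Her size is $O(Kn)$. She finds $x_0$ with probability at least $1-e^{-3}>0.95$, independently of $(\theta,x_0)$. The slack must then be at least $0.95\cdot0.66>\frac12$, a contradiction. ∎

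## Appendix F. Future Directions

Like the trichotomy of [GTNP25], our positive results are non-uniform and hold on average over the task. The proof of Lemma 3 shows that a short sequence of repairs exists, but gives no efficient way to find it. It would be useful to identify tasks for which the repairs can be found from data.

The Ladder Task is designed so that recognizing one family of hard inputs supplies the knowledge needed to produce the next. We do not know whether natural tasks have this structure.
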